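\documentclass[12pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\rect}{\mathfrak{r}}
\newcommand{\param}{\mathcal{P}}
\newcommand{\AS}{\mathfrak{S}}
\newcommand{\FE}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp worst-case rates for transport flows in\\ approximation spaces of artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
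\maketitle

\begin{abstract}
Beneventano, Cheridito, Jentzen, and von Wurstemberger proved that approximation spaces of artificial neural networks (ANNs) are closed under flows of transport equations with Lipschitz data. Their theorem covers every continuous activation function which can represent the identity, and it measures errors uniformly on $\R^d$ relative to the weight $1+\|x\|^\kappa$, $\kappa\ge1$. If the data can be approximated to accuracy $\eps$ with $\eps^{-r}$ parameters, up to polynomial factors in $d$, their bound for the solution has an exponent of at least $1+2r(\kappa+2)$. We determine the optimal exponent in the worst case over those of these activation functions which are Lipschitz continuous and emulate the ReLU at bounded cost. It equals $r+1$ for $\kappa=1$, it equals $\max\{r,\frac23(r+1)\}$ for $\kappa>1$, and it is infinite for $\kappa<1$. In particular, the solution can be polynomially harder to approximate than the data. The lower bounds count neurons and allow arbitrary depth and arbitrary real weights. For $\kappa\ge1$ they are proved for specially constructed, arbitrarily small Lipschitz perturbations of the ReLU, and not for the ReLU itself.
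\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many theorems on artificial neural networks (ANNs) and partial differential equations (PDEs) have the following form: if the data of a PDE can be approximated by ANNs of polynomial size, then so can its solution (cf., e.g., \cite{GHJW,HJKN} for parabolic equations and \cite{BCJW,Dahmen,LP} for transport equations). The proofs write a numerical scheme as an ANN, and the exponent of the polynomial increases in the process. It is much less clear whether such an increase is a feature of the proof or of the PDE. An ANN may depend on the data in an arbitrary way, and it need not resemble a numerical scheme.

We study this question for the approximation spaces of Beneventano, Cheridito, Jentzen, and von Wurstemberger \cite{BCJW} (cf.\ also \cite{GKNV}). Their main result \cite[Theorem 4.6]{BCJW} has explicit rates, holds for a general activation function, and measures errors in a weighted supremum norm on the whole space. We find the best exponent of the accuracy which a theorem of this kind can have, and we show that it jumps at the linear weight. To state this we need four definitions.

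\begin{definition}[ANNs and their realizations]
An ANN with architecture $(l_0,\dots,l_L)\in\N^{L+1}$, $L\in\N$, is a tuple $\mathsf h=(A_1,\dots,A_L)$ of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$. It has $\param(\mathsf h)=\sum_{k=1}^Ll_k(l_{k-1}+1)$ parameters. Its realization with activation function $a\in C(\R,\R)$ is
$\mathcal R_a(\mathsf h)=A_L\circ a\circ A_{L-1}\circ\dots\circ a\circ A_1$,
where $a$ acts componentwise. We write $\rect(y)=y^+=\max\{y,0\}$ for the rectifier (ReLU) and $\|\cdot\|$ for the Euclidean norm.
\end{definition}

\begin{definition}[Admissible and rectifying activation functions]
We call $a\in C(\R,\R)$ admissible if $\operatorname{id}_\R$ is the realization of an ANN with one hidden layer. We call $a$ rectifying if it is admissible and Lipschitz continuous and if there is $K\in\N$ such that for every $\gamma>0$ some ANN $\mathsf h$ with $\param(\mathsf h)\le K$ satisfies $|(\mathcal R_a(\mathsf h))(y)-y^+|\le\gamma(1+|y|)$ for all $y\in\R$.
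\end{definition}

\noindent
Admissibility is the assumption made on $a$ in \cite{BCJW}. The ReLU, the leaky ReLUs, softplus, GELU, and swish are rectifying. For the last three, note that $a(y)-a(-y)=y$ and that $a(\lambda y)/\lambda\to y^+$ uniformly as $\lambda\to\infty$.

\begin{definition}[Approximation spaces with a given rate]
Let $a\in C(\R,\R)$ and $r,\kappa\in[0,\infty)$. A sequence of functions $h_d\in C(\R^d,\R^{m_d})$, $d\in\N$, belongs to $\AS^r_{a,\kappa}$ if there is $K>0$ such that for all $d\in\N$, $\eps\in(0,1]$ some ANN $\mathsf h$ satisfies
\[
\param(\mathsf h)\le Kd^K\eps^{-r}
\qquad\text{and}\qquad
\sup_{x\in\R^d}\frac{\|h_d(x)-(\mathcal R_a(\mathsf h))(x)\|}{1+\|x\|^\kappa}\le\eps .
\]
\end{definition}

\begin{definition}[Flow exponents]
For Lipschitz continuous $f\colon\R^d\to\R^d$ and $g\colon\R^d\to\R$ let $X^x_t=x+\int_0^tf(X^x_s)\,ds$ and $(g\star f)(x)=g(X^x_1)$. We denote by $\FE_a(r,\kappa)\in[0,\infty]$ the infimum of all $R\ge0$ with the following property. If $c>0$, if $(f_d),(g_d)\in\AS^r_{a,\kappa}$, and if all $f_d\colon\R^d\to\R^d$ and $g_d\colon\R^d\to\R$ are $c$-Lipschitz with $\|f_d(0)\|\le cd^c$, then $(g_d\star f_d)\in\AS^R_{a,\kappa}$.
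\end{definition}

\noindent
The function $g\star f$ is the solution at time $1$, in the sense of characteristics, of $\frac{\partial u}{\partial t}=\frac{\partial u}{\partial x}f$ with $u(0,\cdot)=g$. Other times $T$ correspond to the drift $Tf$. For admissible $a$ and $\kappa\ge1$, \cite[Theorem 4.6]{BCJW} gives the exponent
\begin{equation}
\label{eq:old}
R_0=1+\frac{2r(\kappa+2)}{1-\rho},
\end{equation}
where $\rho\in[0,1)$ comes from a growth condition on the ANNs which approximate the drift. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\eta\in(0,1]$. Then the following statements hold.
\begin{enumerate}[(i)]
\item\label{main:1} For every admissible $a$ and every $r\ge0$ we have
\[
\FE_a(r,1)\le r+1 .
\]
There is a rectifying $a$, with $a-\rect$ $\eta$-Lipschitz, for which equality holds for all $r\ge0$.
\item\label{main:2} For every rectifying $a$ and all $r\ge0$, $\kappa>1$ we have
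\[
\FE_a(r,\kappa)\le r^*:=\max\{r,\tfrac23(r+1)\}.
\]
There is a rectifying $a$, with $a-\rect$ $\eta$-Lipschitz and bounded by $\eta$, for which equality holds for all $r\ge0$, $\kappa>1$.
\item\label{main:3} For all $r\ge0$, $\kappa\in[0,1)$ we have $\FE_\rect(r,\kappa)=\infty$.
\end{enumerate}
\end{theorem}

\noindent
Item \eqref{main:1} combines Theorem \ref{thm:linear} and Proposition \ref{prop:euler}, item \eqref{main:2} combines Theorems \ref{thm:cube} and \ref{thm:upper}, and item \eqref{main:3} is Proposition \ref{prop:sublinear}.

Proposition \ref{prop:euler} shows that \eqref{eq:old} can be replaced by $r+1$ under the hypotheses of \cite[Theorem 4.6]{BCJW}. For $\kappa=1$ not even a logarithmic factor can be gained beyond this, already for one equation in dimension one (Theorem \ref{thm:linear}). For $\kappa>1$, all rectifying activation functions preserve the rate, up to logarithmic factors, precisely when $r\ge2$. For $r>0$ the corresponding lower bound holds for one equation in a fixed dimension and for the error on the unit cube (Theorem \ref{thm:cube}). The drifts in all our examples lie in $\AS^r_{a,1}$, so they satisfy the growth condition of \cite{BCJW} with $\rho=0$.

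The activation functions which give equality in \eqref{main:1} and \eqref{main:2} are constructed for this purpose, although for $r=0$ the equality in \eqref{main:1} is generic in the sense of Baire (Corollary \ref{cor:generic}). We do not know whether the ReLU itself loses any rate when $\kappa=1$, or when $\kappa>1$ and $r<2$. Theorem \ref{thm:main} shows that a better exponent for the ReLU would have to rest on a property which arbitrarily small Lipschitz perturbations destroy. We do not optimize the exponent of the dimension.

The lower bounds are the main contribution of this article. We are not aware of an earlier proof that a Lipschitz flow can increase the approximation exponent of its data for ANNs of unrestricted depth and weights. The usual lower bounds use the richness of a class of target functions, through the VC dimension \cite{YZ} or through continuous dependence of the weights on the data, as in the recent PDE bounds of Schaeffer \cite{Schaeffer}. Here the solution depends Lipschitz continuously on the data, so richness alone does not separate the two. Lower bounds for algorithms which only query the data are classical: with $n$ evaluations of a Lipschitz drift the optimal error has order $n^{-1}$ for deterministic and $n^{-3/2}$ for randomized algorithms \cite{Kacewicz,HM,Daun}. See \cite{BGMP} for inexact evaluations and \cite{PJ} for an optimization problem in which accuracy has a price. These bounds do not apply to an ANN, whose weights are chosen with full knowledge of the drift.

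We transfer the query arguments to ANNs by placing an oracle in the activation function, in the spirit of relativization \cite{BGS}. The obstacle is that a rich activation function tends to make everything easy: Maiorov and Pinkus \cite{MP} constructed one for which ANNs of fixed size are dense in $C([0,1]^d)$. For $\kappa=1$ we put the oracles at infinity, so that one set of weights has to work for all of them. On the unit cube we store random bits at addresses which an ANN of moderate size can compute, but of which a much smaller ANN reaches only few, whatever its weights. The proof uses annihilating polynomials and rapidly growing numbers, an idea of Strassen \cite{Strassen}. It also uses the counting of sign patterns \cite{Warren,GJ} and a simple direct product argument for decision trees (cf.\ \cite{NRS}).

The upper bounds combine known methods. ANN emulations of the Euler scheme are standard \cite{GHJZ}. Jacot \cite{Jacot} randomizes the accuracy of the drift evaluations, following multilevel Monte Carlo \cite{Giles}. For a fixed initial value and uniformly Lipschitz approximations of the drift, he obtains root mean square error $\eps$ at expected cost $\eps^{-\max\{r,2\}}$, up to logarithms. We insert his estimator into the randomized Runge--Kutta method (cf.\ \cite{Daun,KW}). We then obtain a uniform error bound by digit extraction \cite{BMM} and a median of shifted approximations (cf.\ \cite{LSYZ}).

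Section \ref{sec:calculus} collects the required ANN calculus. Section \ref{sec:infinity} contains the lower bounds for $\kappa\le1$, Section \ref{sec:cube} the lower bound on the unit cube, and Section \ref{sec:upper} the upper bounds.

\section{Artificial neural network (ANN) calculus}
\label{sec:calculus}

We describe constructions of ANNs by programs (Subsection \ref{sub:programs}). Lower bounds are proved for circuits (Subsection \ref{sub:circuits}), which are more general than ANNs.

\subsection{Programs}
\label{sub:programs}

\begin{definition}[Programs]
Let $a\in C(\R,\R)$. A program with $m$ registers is a composition $O\circ T_n\circ\dots\circ T_1\circ J$, $n\in\N$. Here $J\colon\R^d\to\R^m$ and $O\colon\R^m\to\R^{d'}$ are affine, $d,d'\le m$, and each instruction $T_k\colon\R^m\to\R^m$ has the form $v\mapsto A(v,h(B(v)))$ with affine maps $A,B$. The function $h$ is either $\rect$, at cost $1$, or the realization $\mathcal R_a(\mathsf h)$ of an ANN with at most $m$ inputs and outputs, at cost $\param(\mathsf h)$. The cost of the program is the sum of the costs of its instructions.
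\end{definition}

\noindent
An affine update, an evaluation of $a$, an absolute value, and a minimum or maximum of two numbers each have bounded cost.

\begin{lemma}[From programs to ANNs]
\label{lem:compile}
Let $a$ be admissible. Then there is $C>0$ such that for every program $U$ with $m$ registers and cost $Q$ the following holds.
\begin{enumerate}[(i)]
\item If no instruction has $h=\rect$, then $U$ is the realization of an ANN with at most $Cm^2Q$ parameters.
\item If $a$ is rectifying, then for every $\gamma>0$ there is an ANN $\mathsf u$ with $\param(\mathsf u)\le Cm^2Q$ and $\|(\mathcal R_a(\mathsf u))(x)-U(x)\|\le\gamma(1+\|x\|)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\operatorname{id}_\R$ be realized with $\iota$ hidden neurons. Then a layer of $m\iota$ neurons can carry a vector $v\in\R^m$: its inputs are affine in $v$, and $v$ is affine in its outputs. Start with a layer which carries $J(x)$. For an instruction $T$ whose ANN has architecture $(l_0,\dots,l_L)$ append $L$ layers. For $k<L$ the $k$-th of them carries the current state $v$ and also contains the $k$-th hidden layer of that ANN. The last one carries $T(v)$. The $k$-th layer has at most
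\[
(l_k+m\iota)(l_{k-1}+m\iota+1)\le(1+m\iota)^2\,l_k(l_{k-1}+1)
\]
parameters. The first layer and the output layer have $O(m^2)$ parameters. This proves (i).

For (ii) replace $\rect$ in every instruction by a realization of bounded size with error at most $\gamma'(1+|y|)$, where $\gamma'\in(0,1]$. The original instructions are Lipschitz continuous. By induction over the instructions, the output changes by at most $K\gamma'(1+\|x\|)$, where $K$ depends on the program but not on $\gamma'$. Choose $\gamma'\le\gamma/K$ and apply (i).
\end{proof}

\begin{lemma}[Digits and distances]
\label{lem:digits}
Let $b\in\N_0$, $N=2^b$, $\gamma\in(0,1)$. Then there are programs with $O(b+1)$ registers and cost $O(b+1)$ which compute
\begin{enumerate}[(i)]
\item the binary digits of $k$ from every $y\in[k,k+1-\gamma]$, $k\in\{0,\dots,N-1\}$, and
\item the number $\Delta_N(y)=\dist(y,\{\frac12,\frac32,\dots,N-\frac12\})$ from every $y\in\R$.
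\end{enumerate}
\end{lemma}

\begin{proof}
For (i) set $\beta_i=\gamma^{-1}[(y-2^i+\gamma)^+-(y-2^i)^+]$ and replace $y$ by $y-2^i\beta_i$, successively for $i=b-1,\dots,0$. For (ii) use $\Delta_1(y)=|y-\frac12|$ and $\Delta_{2N}(y)=\Delta_N(|y-N|)$.
\end{proof}

\subsection{Circuits}
\label{sub:circuits}

\begin{definition}[Circuits]
An $a$-circuit on $\R^d$ with $S$ gates is given by real weights $b_k$, $w_k\in\R^d$, $w_{kl}$. It maps $x\in\R^d$ to $y_{S+1}$, where
\begin{equation}
\label{eq:circuit}
y_k=b_k+\langle w_k,x\rangle+\sum_{l<k}w_{kl}\,a(y_l),\qquad k=1,\dots,S+1 .
\end{equation}
The vector $\theta$ of all weights has $P=P(d,S)=(S+1)(d+1)+S(S+1)/2$ components.
\end{definition}

\noindent
Every ANN with one output and at most $S$ hidden neurons is a circuit with $S$ gates. This applies in particular if the ANN has at most $S$ parameters.

\begin{lemma}[Rescaled circuits]
\label{lem:blowdown}
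Let $a\in C(\R,\R)$ and $R_j\to\infty$, and assume that $a(R_j\,\cdot)/R_j\to\bar a$ locally uniformly. Let $U$ be an $a$-circuit, and let $\bar U$ be the $\bar a$-circuit with the same $w_k,w_{kl}$ and with all $b_k=0$. Then $U(R_jx)/R_j\to\bar U(x)$ for every $x$.
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:circuit} at $R_jx$, divide by $R_j$, and use induction on $k$.
\end{proof}

\section{Lower bounds from the behavior at infinity}
\label{sec:infinity}

For $\kappa\le1$ the error bound of an ANN survives the limit in Lemma \ref{lem:blowdown}. We use this for $\kappa<1$ in Subsection \ref{sub:sublinear} and for $\kappa=1$ in Subsections \ref{sub:universal} and \ref{sub:linear}. Throughout Sections \ref{sec:infinity} and \ref{sec:cube} we fix $\eta\in(0,1]$. An example in one fixed dimension is regarded as a sequence by taking $f_d=0$, $g_d=0$ in all other dimensions.

\subsection{Sublinear weights}
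\label{sub:sublinear}

\begin{prop}[Failure of closedness]
\label{prop:sublinear}
Let $\kappa\in[0,1)$, and for $x\in\R^3$ let $f(x)=(0,x_1,x_2^+)$ and $g(x)=x_3$. Then every $\rect$-circuit $U$ satisfies $\sup_x|U(x)-(g\star f)(x)|/(1+\|x\|^\kappa)=\infty$. In particular, $\FE_\rect(r,\kappa)=\infty$ for all $r\ge0$.
\end{prop}

\begin{proof}
The function $u(x)=(g\star f)(x)=x_3+\int_0^1(x_2+tx_1)^+\,dt$ is positively homogeneous. If the supremum were finite, Lemma \ref{lem:blowdown} would give $u=\bar U$, which is piecewise affine with finitely many pieces. But $u(1,s,0)=(1+s)^2/2$ for $s\in[-1,0]$. Finally, $f$ and $g$ are realizations of ReLU ANNs.
\end{proof}

\subsection{Universal perturbations of the rectifier}
\label{sub:universal}

Let $\Phi$ be the set of even $1$-Lipschitz functions $\phi\colon\R\to[0,\infty)$ with $\phi(0)=0$, equipped with the topology of locally uniform convergence. For $\phi\in\Phi$ the function $a=\rect+\eta\phi$ is admissible, because $a(y)-a(-y)=y$. For $k,n\in\N$ and $J\subseteq\{1,\dots,n\}$ put
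\[
\lambda_k=2^{10^k},\qquad I_{n,i}=\bigl(1+\tfrac{i-1}n,1+\tfrac in\bigr),\qquad
\psi_{n,J}(y)=\sum_{i\in J}\dist(y,\R\setminus I_{n,i}).
\]

\begin{definition}[Patterns and universal functions]
A pattern is a sequence $\psi=(\psi_k)_{k\in\N}$ of functions of the form $\psi_{n,J}$ of which only finitely many are nonzero. It defines the function $\phi_\psi(y)=\sum_k\lambda_k\psi_k(|y|/\lambda_k)$ in $\Phi$. We call $\phi\in\Phi$ universal if for every pattern $\psi$ there are $R_j\to\infty$ such that $\phi(R_j\,\cdot)/R_j\to\phi_\psi$ locally uniformly.
\end{definition}

\begin{lemma}[A universal and rectifying perturbation]
\label{lem:universal}
There is a universal $\phi\in\Phi$ such that $a=\rect+\eta\phi$ is rectifying.
\end{lemma}

\begin{proof}
There are countably many patterns. Let $\psi^{(2)},\psi^{(3)},\dots$ contain each of them infinitely often, and set
\[
\phi(y)=\sum_{j\ge2}\sum_{k<j}\lambda_j\lambda_k\,\psi^{(j)}_k\Bigl(\frac{|y|}{\lambda_j\lambda_k}\Bigr).
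\]
Let $E=\{10^j+10^k\colon1\le k<j\}$. Each term vanishes unless $2^\nu<|y|<2^{\nu+1}$ for its own $\nu\in E$. These sets are disjoint, so $\phi\in\Phi$. Now fix $\psi$ and let $j\to\infty$ through indices with $\psi^{(j)}=\psi$. In $\phi(\lambda_jy)/\lambda_j$, the terms with first index $j$ eventually add up to $\phi_\psi(y)$. Those with a smaller first index contribute at most $\lambda_{j-1}^2/\lambda_j\to0$. Those with a larger first index vanish for $|y|\le\lambda_{j+1}/\lambda_j$. Hence $\phi$ is universal.

Next let $G(y)=a(y)-a(2y)/2=\eta\phi(y)-\eta\phi(2y)/2$. The elements of $E$ are multiples of $10$, so $\phi(y)\phi(2y)=0$. Thus $G^+=\eta\phi$ and $|G(y)|\le|y|$. For $m\in\N$ and $\mu=\lambda_m^5$ it follows that
\begin{equation}
\label{eq:recover}
a(y)-\mu^{-1}a(\mu G(y))=y^+-\eta\mu^{-1}\phi(\mu G(y)).
\end{equation}
The left-hand side is the realization of an ANN with architecture $(1,2,3,1)$. Suppose that the last term in \eqref{eq:recover} is nonzero. Then there are $\nu,\nu'\in E$ with $2^{\nu-1}<|y|<2^{\nu+1}$ and $2^{\nu'}<\mu|G(y)|<2^{\nu'+1}$, which gives $\nu'-\nu\le5\cdot10^m$. Modulo $10^{m+1}$ every element of $E$ lies in $[0,2\cdot10^m]$, so $\nu'-\nu\notin(2\cdot10^m,8\cdot10^m)$. Therefore $\nu'-\nu\le2\cdot10^m$, and
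\[
\eta\mu^{-1}\phi(\mu G(y))\le|G(y)|\le\mu^{-1}2^{\nu'+1}\le4\lambda_m^{-3}|y|.
\]
Since $m$ is arbitrary, $a$ is rectifying.
\end{proof}

\subsection{Optimality of the Euler rate for linear weights}
\label{sub:linear}

\begin{prop}[A lower bound for universal perturbations]
\label{prop:adversary}
Let $\phi\in\Phi$ be universal, $a=\rect+\eta\phi$, and $r\ge0$. Put $\delta_k=k^{-1/r}$ if $r>0$, and put $\delta_1=1$, $\delta_2=\delta_3=\dots=0$ if $r=0$. For $x\in\R$ let
\begin{equation}
\label{eq:field1}
F(x)=\sup_{k\in\N}\min\{\delta_k|x|,\phi(\lambda_kx)/\lambda_k\},\qquad f(x)=x^++\eta F(x),\qquad g(x)=x .
\end{equation}
Let $\eps\in(0,\eta/200]$, and let $U$ be an $a$-circuit with $S$ gates such that $|U(x)-(g\star f)(x)|\le\eps(1+|x|)$ for all $x\in\R$. Then
\[
S\ge\frac14\Bigl(\frac{\eta}{200\,\eps}\Bigr)^{r+1}.
\]
\end{prop}

\begin{proof}
For a pattern $\psi$ define $a_\psi,F_\psi,f_\psi$ like $a,F,f$, with $\phi_\psi$ in place of $\phi$. The functions $f$ and $f_\psi$ are $2$-Lipschitz. Let $Y^\psi$ solve $\dot Y=f_\psi(Y)$, $Y_0=1$. With the weights of $U$, define
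\[
y_k^\psi=w_k+\sum_{l<k}w_{kl}\,a_\psi(y^\psi_l),\qquad k=1,\dots,S+1.
\]
Choose $R_j\to\infty$ with $\phi(R_j\,\cdot)/R_j\to\phi_\psi$. Since $\delta_k\to0$, we also have $f(R_j\,\cdot)/R_j\to f_\psi$ locally uniformly. Gronwall's inequality gives $X^{R_j}_1/R_j\to Y^\psi_1$. Together with Lemma \ref{lem:blowdown} this shows that
\begin{equation}
\label{eq:allpatterns}
|y^\psi_{S+1}-Y_1^\psi|\le\eps\qquad\text{for every pattern }\psi .
\end{equation}
For the zero pattern we have $Y^0_1=e$.

Let $n=\lceil\eta/(200\eps)\rceil\le\eta/(100\eps)$ and $W=\lfloor n^r\rfloor\ge n^r/2$. It suffices to rule out $S\le nW/2$, so assume this inequality. The $nW$ intervals $\lambda_kI_{n,i}$ with $k\le W$, $i\le n$ are disjoint. For $k\le W$ let $J_k$ be the set of those $i$ for which $\lambda_kI_{n,i}$ contains none of the numbers $|y_1^0|,\dots,|y_S^0|$. Define a pattern by $\psi_k=\psi_{n,J_k}$ for $k\le W$ and $\psi_k=0$ for $k>W$. Then $\phi_\psi(y_l^0)=0$ for $l\le S$, and induction gives $y^\psi_{S+1}=y^0_{S+1}$. By \eqref{eq:allpatterns},
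\begin{equation}
\label{eq:close}
Y^\psi_1-e\le2\eps .
\end{equation}

At most $S/W\le n/2$ indices $i$ lie outside $J=J_1\cup\dots\cup J_W$. For $k\le W$ we have $\psi_k\le1/n\le\delta_k$. Hence $F_\psi\ge\max_{k\le W}\psi_k=\psi_{n,J}$ on $[1,2]$, and
\[
\int_1^2F_\psi(y)\,dy\ge\frac n2\cdot\frac1{4n^2}=\frac1{8n}.
\]
The function $Y^\psi$ increases from $1$ to a value of at least $e$, and $f_\psi\le4$ on $[1,2]$. Therefore
\[
Y_1^\psi-e=\eta\int_0^1e^{1-t}F_\psi(Y^\psi_t)\,dt\ge\eta\int_1^2\frac{F_\psi(y)}{f_\psi(y)}\,dy\ge\frac\eta{32n}>3\eps .
\]
This contradicts \eqref{eq:close}.
\end{proof}

\begin{theorem}[Loss of a full power of the accuracy]
\label{thm:linear}
Let $\phi$ and $a$ be as in Lemma \ref{lem:universal}, let $r\ge0$, and let $f,g$ be given by \eqref{eq:field1}. Then there is $K>0$ such that for all $\eps\in(0,\eta/200]$
\begin{enumerate}[(i)]
\item some ANN with at most $K\eps^{-r}$ parameters approximates $f$ on $\R$ with error at most $\eps(1+|x|)$, and
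\item every ANN which approximates $g\star f$ on $\R$ with error at most $\eps(1+|x|)$ has at least $K^{-1}\eps^{-r-1}$ hidden neurons.
\end{enumerate}
In particular, $\FE_a(r,1)\ge r+1$.
\end{theorem}

\begin{proof}
Restricting the supremum in \eqref{eq:field1} to $k\le\lceil(2/\eps)^r\rceil$ changes $f(x)$ by at most $\eps|x|/2$. Since $\phi=(a-\rect)/\eta$, the resulting function is a program with $O(1)$ registers and cost $O(\eps^{-r})$. Lemma \ref{lem:compile} gives (i), and Proposition \ref{prop:adversary} gives (ii).
\end{proof}

\begin{cor}[The flow of a single generic neuron]
\label{cor:generic}
For all $\phi$ in a dense $G_\delta$ subset of $\Phi$, the activation function $a=\rect+\eta\phi$ has the following property. Every $a$-circuit which approximates the time-one flow of $\dot X=a(\lambda_1X)/\lambda_1$ on $\R$ with error at most $\eps(1+|x|)$, where $\eps\le\eta/200$, has at least $\eta/(800\eps)$ gates. In particular, $\FE_a(0,1)\ge1$.
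\end{cor}

\begin{proof}
For $r=0$ the drift in \eqref{eq:field1} is $a(\lambda_1x)/\lambda_1$. By Proposition \ref{prop:adversary} it suffices to show that the universal functions form a dense $G_\delta$ set. For a pattern $\psi$ and $k\in\N$ consider the set of $\phi\in\Phi$ such that $\sup_{|y|\le k}|\phi(Ry)/R-\phi_\psi(y)|<1/k$ for some $R>k$. This set is open. It is dense, because compactly supported functions $\phi_0$ are dense in $\Phi$ and it contains $\phi_0+R\phi_\psi(\cdot/R)$ for large $R$. Since $\Phi$ is compact and metrizable, Baire's theorem applies.
\end{proof}

\section{Lower bounds on the unit cube}
\label{sec:cube}

In this section we store bits as spikes of the activation function. In Subsection \ref{sub:sparse} we show that a small circuit reaches only few spikes of a sufficiently sparse set, and we construct sparse sets whose elements are easy to compute. In Subsection \ref{sub:parities} we choose the bits. In Subsection \ref{sub:construction} we turn them into transport equations.

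\subsection{Spiked rectifiers}

Let $\Dy=\{2,4,8,\dots\}$. For $\Sigma\subseteq\Dy$ put
\[
a_\Sigma(y)=y^++\eta\sum_{s\in\Sigma}\bigl(1-\bigl||y|-s\bigr|\bigr)^+ .
\]
We say that $y$ \emph{hits} $s$ if $||y|-s|<1$. Every $y$ hits at most one $s\in\Dy$. The function $a_\Sigma-\rect$ is even, $\eta$-Lipschitz, and bounded by $\eta$. So $a_\Sigma(y)-a_\Sigma(-y)=y$ and $a_\Sigma(\lambda y)/\lambda\to y^+$ uniformly, and $a_\Sigma$ is rectifying.

\begin{definition}[Gate polynomials]
Let $B\subset\Dy$ and $Z\subset\R^d$ be finite, let $S\in\N$, $m\in\N_0$, and let $t=(t_1,\dots,t_m)$ be variables. Consider the expressions
\begin{equation}
\label{eq:pieces}
\sigma y\qquad\text{and}\qquad\sigma y+\eta(1\pm y\pm s),\qquad\sigma\in\{0,1\},\quad s\in B\cup\{t_1,\dots,t_m\},
\end{equation}
with all choices of signs. We denote by $\mathcal Q(B,Z,S,m)$ the set of polynomials in $(\theta,t)$ which arise as one of $y_1,\dots,y_{S+1}$ in \eqref{eq:circuit} when $x\in Z$ and $a$ is replaced, at each gate separately, by one of the expressions \eqref{eq:pieces}.
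\end{definition}

\noindent
For $t\in\Dy^m$ and $\Sigma\subseteq B\cup\{t_1,\dots,t_m\}$, the list \eqref{eq:pieces} contains every affine piece of $a_\Sigma$. By induction the gate polynomials have degree at most $S+1$. Their number satisfies
\begin{equation}
\label{eq:countQ}
|\mathcal Q(B,Z,S,m)|\le|Z|\,(S+1)\,(8|B|+8m+2)^S .
\end{equation}

\subsection{Sparse sets of addresses}
\label{sub:sparse}

\begin{definition}[Sparse sets]
Let $\Gamma\in\N$. A set $\Sigma\subseteq\Dy$ is $\Gamma$-sparse if $|\sum_{i=1}^k\nu_i\log_2s_i|\ge\Gamma$ for all $k\le\Gamma$, all distinct $s_1,\dots,s_k\in\Sigma$, and all $\nu\in\{-\Gamma,\dots,\Gamma\}^k\setminus\{0\}$.
\end{definition}

\noindent
This property passes to subsets and to smaller values of $\Gamma$.

\begin{lemma}[Small circuits hit few spikes]
\label{lem:hitting}
Let $B\subset\Dy$ and $Z\subset\R^d$ be finite, let $S\in\N$, and let $P=P(d,S)$. Then there is $\Gamma\in\N$ with the following property. For every $\Gamma$-sparse $\Sigma$ and every $\theta\in\R^P$ there is $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\le SP$ such that the $a_{B\cup\Sigma}$-circuit and the $a_{B\cup\Sigma'}$-circuit with weights $\theta$ agree on $Z$.
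\end{lemma}

\begin{proof}
Let $m\le SP$ and $Q_0,\dots,Q_P\in\mathcal Q(B,Z,S,m)$. The $P+1+m$ polynomials $Q_0,\dots,Q_P,t_1,\dots,t_m$ in $P+m$ variables are algebraically dependent. So we can fix a nonzero real polynomial $H$ with
\begin{equation}
\label{eq:annihilate}
H(Q_0(\theta,t),\dots,Q_P(\theta,t),t)=0\qquad\text{for all }\theta,t .
\end{equation}
This gives finitely many polynomials $H$. Let $\Delta$ bound their degrees. Let $A$ bound, for each of them, the sum of the absolute values of the coefficients divided by the smallest nonzero one of these absolute values. Choose $\Gamma\ge\max\{\Delta,P+1+SP\}$ such that $2^{\Gamma-2\Delta}>A$.

Let $\Sigma$ be $\Gamma$-sparse and evaluate the $a_{B\cup\Sigma}$-circuit with weights $\theta$. Let $\Sigma_k$ be the set of elements of $\Sigma$ which are hit by $y_l(x)$ for some $l\le k$ and $x\in Z$. We claim that $|\Sigma_k\setminus\Sigma_{k-1}|\le P$ for all $k\le S$. The lemma then follows with $\Sigma'=\Sigma_S$.

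Suppose that $k$ is the first index for which the claim fails. Then $\Sigma_{k-1}$ consists of distinct elements $t_1,\dots,t_m$ with $m\le SP$. There are distinct $s_0,\dots,s_P\in\Sigma\setminus\Sigma_{k-1}$ and points $x_0,\dots,x_P\in Z$ such that $y_k(x_i)$ hits $s_i$. The earlier gates only meet spikes in $B\cup\Sigma_{k-1}$. Thus $y_k(x_i)=Q_i(\theta,t)$ for some $Q_i\in\mathcal Q(B,Z,S,m)$. By \eqref{eq:annihilate} the corresponding $H$ vanishes at
\[
v=(y_k(x_0),\dots,y_k(x_P),t_1,\dots,t_m).
\]
The numbers $\log_2|v_i|$ differ by at most $1$ from the binary logarithms of distinct elements of $\Sigma$. For two different monomials $v^\alpha,v^\beta$ of degree at most $\Delta$, sparseness therefore gives
\[
\bigl|\log_2|v^\alpha|-\log_2|v^\beta|\bigr|\ge\Gamma-2\Delta .
\]
So among the monomials which occur in $H$, one exceeds each of the others at $v$ in absolute value by a factor larger than $A$. This implies $H(v)\ne0$, a contradiction.
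\end{proof}

\begin{lemma}[Computable sparse addresses]
\label{lem:addresses}
Let $2\le\Gamma_1\le\Gamma_2\le\dots$ and $p_1,p_2,\dots$ be natural numbers. Then there are maps $s_j\colon\{0,1\}^{p_j}\to\Dy$, with $s_j$ determined by $(\Gamma_i,p_i)_{i\le j}$, such that
\begin{enumerate}[(i)]
\item the maps $s_j$ are injective and have disjoint ranges,
\item for every $j$ the union of the ranges of $s_j,s_{j+1},\dots$ is $\Gamma_j$-sparse, and
\item on $\{0,1\}^{p_j}$ the map $s_j$ is computed by a program with $p_j+1$ registers and cost at most $(2p_j+1)^{\Gamma_j}$ which only uses $\rect$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subcube of level $j$ is a subset of $\{j\}\times\{0,1\}^{p_j}$ obtained by prescribing at most $\Gamma_j$ of the $p_j$ bits. There are at most $(2p_j+1)^{\Gamma_j}$ of them. List all subcubes as $C_1,C_2,\dots$, ordered by level. If $C_l$ has level $j$, put $v_l=\Gamma_j^2(1+v_1+\dots+v_{l-1})$. Define
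\[
\log_2s_j(\omega)=\sum_{l\colon(j,\omega)\in C_l}v_l .
\]

Take $k\le\Gamma_j$ distinct pairs $(j_i,\omega_i)$ with $j_i\ge j$, and take $\nu\in\{-\Gamma_j,\dots,\Gamma_j\}^k\setminus\{0\}$. Then $\sum_i\nu_i\log_2s_{j_i}(\omega_i)=\sum_lc_lv_l$ with integers $|c_l|\le\Gamma_j^2$. By prescribing at most $k-1$ bits we obtain a subcube which contains a given one of the pairs and none of the others. Hence some $c_l$ is nonzero. The largest such $l$ belongs to a level of at least $j$, so the sum has absolute value at least
\[
v_l-\Gamma_j^2(v_1+\dots+v_{l-1})\ge\Gamma_j^2 .
\]
This proves (ii). The case $j=1$, $\nu=(1,-1)$ proves (i).

For (iii) let $\Lambda$ be the product of the numbers $2^{v_l}$ of level $j$. Let $V_l(\omega)$ be the number of prescribed bits of $C_l$ which $\omega$ violates. This is an affine function of $\omega$. Start with $y=1$, and for each $l$ of level $j$ replace $y$ by $y+(2^{v_l}-1)(y-\Lambda V_l(\omega))^+$. Since $y\le\Lambda$ throughout, this multiplies $y$ by $2^{v_l}$ if $(j,\omega)\in C_l$ and leaves $y$ unchanged otherwise.
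\end{proof}

\subsection{Sums of parities}
\label{sub:parities}

We use the following form of Warren's theorem \cite{Warren} (see \cite[Corollary 2.1]{GJ}). If $k\ge V$, then $k$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables attain at most $(8e\Delta k/V)^V$ sign vectors in $\{-1,0,1\}^k$. By repeating polynomials, we get the bound $(8e\Delta k)^V$ for every $k\ge1$. We write $[n]=\{0,\dots,n-1\}$.

\begin{lemma}[Bits which are hard for all weights]
\label{lem:parities}
There is an absolute constant $S_*\ge2$ with the following property. Let $n,W,d\in\N$ and $S=\lfloor nW/2\rfloor$. Let $B\subset\Dy$ and $Z\subset\R^d$ be finite with
\[
S\ge\max\{S_*,d,|B|\}\qquad\text{and}\qquad|Z|\ge S^6 .
\]
Let $\Omega=Z\times[n]\times[W]$, and let $s\colon\Omega\to\Dy\setminus B$ be injective. For $\xi\in\{0,1\}^\Omega$ put
\[
B_\xi=B\cup\{s(\omega)\colon\xi(\omega)=1\},\quad
\pi_\xi(x,i)=\Bigl(\sum_{k\in[W]}\xi(x,i,k)\Bigr)\bmod2,\quad
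v_\xi(x)=\sum_{i\in[n]}\pi_\xi(x,i).
\]
Then there is $\xi$ such that for every $\Sigma'\subset\Dy\setminus(B\cup s(\Omega))$ with $|\Sigma'|\le S\,P(d,S)$, every $a_{B_\xi\cup\Sigma'}$-circuit $U$ with $S$ gates satisfies
\[
\max_{x\in Z}|U(x)-v_\xi(x)|>\sqrt n/32 .
\]
\end{lemma}

\begin{proof}
Write $M=|Z|$, $\bar B=B\cup s(\Omega)$, and $P=P(d,S)\le5S^2$. In this proof $C$ denotes absolute constants. Let $m\le SP$ and $\theta\in\R^P$, and let $t_1,\dots,t_m\in\Dy\setminus\bar B$ be distinct. Let $U_\xi$ be the $a_{B_\xi\cup\{t_1,\dots,t_m\}}$-circuit with weights $\theta$, and define
\[
A_{\theta,t}\colon Z\times\{0,1\}^\Omega\to\{0,\dots,n\},\qquad
A_{\theta,t}(x,\xi)=\bigl|\{i\in[n]\colon U_\xi(x)>i+\tfrac12\}\bigr| .
\]
This is a nearest element of $\{0,\dots,n\}$ to $U_\xi(x)$, so $|A_{\theta,t}(x,\xi)-v_\xi(x)|\le2|U_\xi(x)-v_\xi(x)|$. We say that $A_{\theta,t}$ \emph{succeeds} at $x$ if $|A_{\theta,t}(x,\xi)-v_\xi(x)|\le\sqrt n/16$. It suffices to find $\xi$ for which no map $A_{\theta,t}$ succeeds at all $x\in Z$.

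\emph{Step 1: the number of maps.} Fix $m$. For $Q\in\mathcal Q(\bar B,Z,S,m)$ consider the polynomials
\[
Q,\qquad Q-i-\tfrac12\quad(i\in[n]),\qquad\pm Q-s'+\sigma\quad\bigl(s'\in\bar B\cup\{t_1,\dots,t_m\},\ \sigma\in\{-1,0,1\}\bigr).
\]
Suppose that all of them have the same signs at $(\theta,t)$ and at $(\theta',t')$, and fix any $(x,\xi)$. By induction on $k$, the value $y_k$ is given by the same gate polynomial in both circuits, and the same expression \eqref{eq:pieces} is active at the $k$-th gate. Hence $A_{\theta,t}=A_{\theta',t'}$.

We have $n\le nW\le2S+1$ and $|\bar B|\le S+M(2S+1)$. By \eqref{eq:countQ} there are at most $(CMS^3)^{S+2}$ of these polynomials. They have degree at most $S+1$ and at most $10S^3$ variables. Warren's theorem, summed over $m$, shows that there are at most $\exp(CS^4\ln M)$ different maps $A_{\theta,t}$.

\emph{Step 2: the success probability of one map.} Fix $(\theta,t)$ and let $\xi$ be uniformly distributed. We can compute $A_{\theta,t}(x,\xi)$ with at most $S$ adaptive queries to $\xi$: evaluate the gates in order, and query $\xi(\omega)$ when a gate hits $s(\omega)$. Call $\{x\}\times[n]\times[W]$ the block of $x$. We proceed in rounds. In each round we take the first $x\in Z$ whose block has not been exposed and compute $A_{\theta,t}(x,\xi)$. We then expose the block of $x$ and every block in which a query was made. A round exposes at most $S+1$ blocks, so there are at least $\lfloor M/(S+1)\rfloor$ rounds.

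Condition on the bits exposed in earlier rounds and on the answers to the queries of the current round. This determines the outcomes of the earlier rounds, the point $x$, and $A_{\theta,t}(x,\xi)$. The bits in the block of $x$ which were not queried are still independent and uniform. There are at most $S/W\le n/2$ indices $i$ for which all the bits $\xi(x,i,k)$, $k\in[W]$, were queried. So $v_\xi(x)$ is a constant plus a binomial variable with parameters $n'\ge n/2$ and $\frac12$. Such a variable takes each value with probability at most $(n'+1)^{-1/2}$, and $n'\ge1$. The conditional probability of success is therefore at most
\[
\frac{1+\sqrt n/8}{\sqrt{n'+1}}\le\frac1{\sqrt2}+\frac{\sqrt2}8<0.9 .
\]

By Steps 1 and 2, the probability that some map succeeds at all $x\in Z$ is at most
\[
\exp(CS^4\ln M)\cdot0.9^{\lfloor M/(S+1)\rfloor}.
\]
Since $S_*\le S\le M^{1/6}$, this is less than $1$ if $S_*$ is large enough.
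\end{proof}

\subsection{Transport equations with hard solutions}
\label{sub:construction}

Recall that $r^*=\max\{r,\frac23(r+1)\}$.

\begin{theorem}[Loss of rate on the unit cube]
\label{thm:cube}
There is $\Sigma\subseteq\Dy$ such that $a=a_\Sigma$ has the following properties.
\begin{enumerate}[(i)]
\item For every $r>0$ there are $d\in\N$, $K>0$, a $4$-Lipschitz $f\colon\R^d\to\R^d$, and a coordinate function $g\colon\R^d\to\R$ such that the following holds. For every $\eps\in(0,1]$ some ANN with at most $K\eps^{-r}$ parameters approximates $f$ on $\R^d$ with error at most $\eps(1+\|x\|)$. The least number $S(\eps)$ of gates of an $a$-circuit which approximates $g\star f$ on $[0,1]^d$ with uniform error at most $\eps$ satisfies
\[
\limsup_{\eps\searrow0}\frac{\ln S(\eps)}{\ln(1/\eps)}\ge r^* .
\]
\item For all $r\ge0$ and $\kappa\ge1$ we have $\FE_a(r,\kappa)\ge r^*$.
\end{enumerate}
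\end{theorem}

\begin{proof}
\emph{Step 1: the activation function.} Let $r_1,r_2,\dots$ be a sequence of nonnegative rational numbers which contains each of them infinitely often. Put $B_0=\emptyset$, $\Gamma_1=2$, and $N_0=q_0=1$. Suppose that the stages before $j$ have been completed, so that $B_{j-1}$ and $\Gamma_j$ are known. For $b\in\N$ define the following quantities. We give them the index $j$ when several stages are involved.
\begin{gather*}
N=2^b,\qquad\ell=\lceil6(r_j+1)\rceil,\qquad d=\ell+3,\qquad p=(\ell+1+\lceil r_j\rceil)b,\qquad q=(2p+1)^{\Gamma_j+2},\\
n=\begin{cases}N&\text{if }r_j\le2,\\1&\text{if }r_j>2,\end{cases}\qquad W=\lceil N^{r_j}/q\rceil,\qquad S=\lfloor nW/2\rfloor .
\end{gather*}
As $b\to\infty$, the number $q$ grows polynomially in $b$, and $S\to\infty$. We fix $b$ so large that
\[
N>N_{j-1},\qquad q_{j-1}<q\le N^{1/j},\qquad S\ge\max\{S_*,d,|B_{j-1}|\}.
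\]
This fixes $p_j$, and hence the map $s_j$ of Lemma \ref{lem:addresses}.

Write points of $\R^d$ as $(y_0,y,t,w)\in\R\times\R^\ell\times\R\times\R$, let $\mathbf 1=(1,\dots,1)$, and let $Z_j\subset[0,1]^d$ consist of the points
\[
x_z=\Bigl(\frac3{2N},\ \frac{z+\frac12\mathbf1}N,\ 0,\ 0\Bigr),\qquad z\in[N]^\ell .
\]
Since $q\ge2$, we have $W\le N^{r_j}$. Thus $S\le N^{r_j+1}$ and $|Z_j|=N^\ell\ge S^6$. We identify $(x_z,i,k)\in Z_j\times[n]\times[W]$ with the string in $\{0,1\}^p$ formed by the binary digits of $z,i,k$, padded with zeros. Lemma \ref{lem:parities}, applied with $B=B_{j-1}$ and $s=s_j$, provides bits $\xi_j$. Put $B_j=B_{\xi_j}$. To finish the stage, choose $\Gamma_{j+1}\ge\Gamma_j$ at least as large as the number which Lemma \ref{lem:hitting} provides for $(B_j,Z_j,S_j)$.

Let $\Sigma=\bigcup_jB_j$ and $a=a_\Sigma$. By Lemma \ref{lem:addresses} the set $\Sigma\setminus B_j$ is $\Gamma_{j+1}$-sparse and disjoint from the ranges of $s_1,\dots,s_j$. Lemmas \ref{lem:hitting} and \ref{lem:parities} therefore show that
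\begin{equation}
\label{eq:hard}
\max_{x\in Z_j}|U(x)-v_{\xi_j}(x)|>\sqrt{n_j}/32\qquad\text{for every $a$-circuit $U$ with $S_j$ gates.}
\end{equation}

\emph{Step 2: the drift of stage $j$.} Define
\[
F_j(y_0,y,t)=\frac1N\sum_{z\in[N]^\ell}\sum_{i\in[n]}\pi_{\xi_j}(x_z,i)
\Bigl(1-4\bigl\|\bigl(Ny_0-\tfrac32,\ Ny-z-\tfrac12\mathbf1,\ nt-i-\tfrac12\bigr)\bigr\|_\infty\Bigr)^+ .
\]
The terms have disjoint supports, and $n\le N$. So $F_j$ is $4$-Lipschitz and takes values in $[0,1/N]$. It vanishes unless $\frac5{4N}<y_0<\frac7{4N}$.

We claim that for every $\gamma>0$ some ANN approximates $F_j$ with error at most $\gamma(1+\|x\|)$ and has at most
\begin{equation}
\label{eq:sizeF}
C(N_j^{r_j}+q_j)
\end{equation}
parameters, where $C$ is independent of $j$ and $\gamma$. By Lemma \ref{lem:digits} a program can compute
\[
E=\tfrac1N\bigl(1-4\max\{|Ny_0-\tfrac32|,\Delta_N(Ny_1),\dots,\Delta_N(Ny_\ell),\Delta_n(nt)\}\bigr)^+ .
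\]
It then applies the digit program, with gap $\frac14$, to $Ny_1,\dots,Ny_\ell,nt$. If $E>0$, this returns the digits of the pair $(z,i)$ whose bump contains the input. Starting from $\pi=0$, the program performs for $k\in[W]$ the updates
\[
s\leftarrow s_j(x_z,i,k),\qquad\pi\leftarrow\bigl|\pi-\eta^{-1}(a(s)-s)\bigr| ,
\]
the first of them by the program of Lemma \ref{lem:addresses}. If $E>0$, then $\eta^{-1}(a(s)-s)=\xi_j(x_z,i,k)$, so the final value of $\pi$ is $\pi_{\xi_j}(x_z,i)$. For every input we have $\pi\ge0$. Hence $\min\{E,\pi\}=F_j$ everywhere. The program has $O(p)$ registers and cost $O(W(2p+1)^{\Gamma_j})$. Lemma \ref{lem:compile} gives an ANN with $O(qW)$ parameters, which proves \eqref{eq:sizeF}.

\emph{Step 3: the solution.} Let $\mathcal J$ be a set of stages with the same dimension $d$, and put
\[
F=\sum_{j\in\mathcal J}F_j,\qquad f(y_0,y,t,w)=(0,0,1,F(y_0,y,t)),\qquad g(y_0,y,t,w)=w .
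\]
The $F_j$ are supported in disjoint ranges of $y_0$, so $f$ is $4$-Lipschitz. The coordinates $y_0$ and $y$ are constant along the flow. For $j\in\mathcal J$ and $x=(y_0,y,0,0)\in Z_j$ we obtain
\[
(g\star f)(x)=\int_0^1F_j(y_0,y,t)\,dt=\frac{v_{\xi_j}(x)}{4n_jN_j}.
\]
Let $\eps_j=(128N_j\sqrt{n_j})^{-1}$. By \eqref{eq:hard}, a circuit which approximates $g\star f$ on $Z_j$ with error at most $\eps_j$ has at least $S_j+1$ gates. In both cases of the definition of $n$ we have $n_jN_j^{r_j}=(128\eps_j)^{-r_j^*}$. Also $q_j\le\eps_j^{-1/j}$. Therefore
\begin{equation}
\label{eq:gates}
S_j+1\ge\frac{n_jN_j^{r_j}}{2q_j}\ge\tfrac12\,(128\eps_j)^{-r_j^*}\,\eps_j^{1/j}.
\end{equation}

\emph{Step 4: the case $r>0$.} Choose an infinite set $\mathcal J$ along which $r_j\to r$, such that $r_j\le r$, $1/j\le r$, and $\ell_j=\lceil6(r+1)\rceil$ for $j\in\mathcal J$. Then \eqref{eq:gates} gives the lower bound in (i). Given $\eps\in(0,1]$, the terms $F_j$ with $N_j>2/\eps$ contribute at most $\eps/2$ to $F$. Approximate the finitely many other terms with total error at most $\frac\eps2(1+\|x\|)$. By \eqref{eq:sizeF} the $j$-th ANN has at most $2CN_j^r$ parameters. The $N_j$ are distinct powers of two, so these numbers add up to $O(\eps^{-r})$. Adding the ANNs in a program with $O(d)$ registers and using Lemma \ref{lem:compile} completes the proof of (i). For $\kappa\ge1$ we have $\AS^r_{a,1}\subseteq\AS^r_{a,\kappa}$, and the weight is bounded on $[0,1]^d$. So (ii) holds for $r>0$.

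\emph{Step 5: the case $r=0$.} For each $j$ with $r_j=0$ take the pair $(f,g)$ of Step 3 for $\mathcal J=\{j\}$. Extend it to dimension $q_j\ge d_j$ by adding coordinates with zero drift. The $q_j$ are distinct, and in all other dimensions we take zero data. By \eqref{eq:sizeF} and Lemma \ref{lem:compile} both sequences lie in $\AS^0_{a,1}\subseteq\AS^0_{a,\kappa}$. Suppose that the solutions lie in $\AS^R_{a,\kappa}$. Setting the added coordinates to zero and using \eqref{eq:gates}, we find $K$ such that
\[
\tfrac12(128\eps_j)^{-2/3}\eps_j^{1/j}\le Kq_j^K\eps_j^{-R}\le K\eps_j^{-R-K/j}
\]
for all these $j$. Letting $j\to\infty$ gives $R\ge\frac23$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

We prove the upper bounds for a single equation, with explicit dependence on a parameter $D$. For the sequences of Section \ref{sec:intro} one takes $D=Kd^K$. For the general function families of \cite{BCJW} one takes for $D$ a multiple of a power of the product of the components of the dimension mapping.

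\begin{setting}
\label{setting}
Let $a$ be admissible, and let $c>0$, $r\ge0$, $\kappa\ge1$, $d\in\N$, $D\ge d$. Let $f\colon\R^d\to\R^d$ and $g\colon\R^d\to\R$ be $c$-Lipschitz with $\|f(0)\|\le D$, and let $u=g\star f$. For $\delta\in(0,1]$ let $f_\delta$ and $g_\delta$ be realizations of ANNs with at most $D\delta^{-r}$ parameters which approximate $f$ and $g$ on $\R^d$ with error at most $\delta(1+\|x\|^\kappa)$. The letters $C,C_1,C_2,\dots$ denote constants $\ge1$ which depend only on $a,c,r,\kappa$.
\end{setting}

\noindent
By Gronwall's inequality $u$ is $C$-Lipschitz, and for $t\in[0,1]$ we have
\begin{equation}
\label{eq:apriori}
\|X^x_t\|+\|f(X^x_t)\|\le Cw(x),\qquad\text{where }w(x)=D+\|x\|\ge1 .
\end{equation}

\subsection{The Euler scheme}

\begin{prop}[The rate $r+1$]
\label{prop:euler}
Assume Setting \ref{setting}. If $\kappa>1$, assume in addition that for every $\delta\in(0,1]$ there is $H_\delta\ge0$ with $\delta H_\delta^\kappa\le D$ and $\|f_\delta(x)\|\le c(H_\delta+\|x\|)$ for all $x$. Then for every $\eps\in(0,1]$ some ANN with at most $CD^C\eps^{-r-1}$ parameters approximates $u$ on $\R^d$ with error at most $\eps(1+\|x\|^\kappa)$.
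\end{prop}

\noindent
The growth condition in \cite[Theorem 4.6]{BCJW} bounds $\delta^\rho H_\delta^\kappa$ for some $\rho<1$, so it implies the additional assumption.

\begin{proof}
We first note that $\|f_\delta(x)\|\le Cw(x)$. If $\kappa=1$, or if $\kappa>1$ and $\|x\|\le H_\delta$, this follows from $\|f_\delta(x)\|\le\|f(x)\|+\delta(1+\|x\|^\kappa)$. In the remaining case $\|f_\delta(x)\|\le2c\|x\|$.

Let $n\in\N$, $h=1/n$, $w=w(x)$, $Y_0=x$, and $Y_{k+1}=Y_k+hf_h(Y_k)$. Then $\|Y_k\|\le Cw$ for $k\le n$. With \eqref{eq:apriori} we obtain
\[
\|Y_{k+1}-X^x_{(k+1)h}\|\le(1+ch)\|Y_k-X^x_{kh}\|+Ch^2w^\kappa .
\]
Hence $|g_h(Y_n)-u(x)|\le Chw^\kappa\le C_1D^\kappa h(1+\|x\|^\kappa)$. The map $x\mapsto g_h(Y_n)$ is a program with $d$ registers and cost at most $2Dn^{r+1}$ which does not use $\rect$. Take $n=\lceil C_1D^\kappa/\eps\rceil$ and apply Lemma \ref{lem:compile}.
\end{proof}

\subsection{A multilevel Runge--Kutta scheme}

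We use Freedman's inequality \cite[Theorem 1.6]{Freedman}. Suppose that real martingale differences are bounded by $b$ in absolute value and that their conditional variances add up to at most $V$. Then the probability that some partial sum has absolute value at least $t$ is at most $2\exp(-t^2/(2V+2bt))$.

\begin{lemma}[Approximation on finite sets]
\label{lem:multilevel}
Assume Setting \ref{setting}. Then there is $C_2$ with the following property. Let $\Lambda\subset\R^d$ be finite and nonempty, let $m\in\N$, and put
\[
\lambda=\ln(8d|\Lambda|),\qquad\beta=C_2\sqrt d\,\lambda\,m\,8^{-m}.
\]
Assume that $\beta\,w(x)^{\kappa-1}\le1$ for all $x\in\Lambda$. Then there is a program $U$ with $O(d)$ registers and cost at most $CDm\,8^{mr^*}$ such that $|U(x)-u(x)|\le C\beta\,w(x)^\kappa$ for all $x\in\Lambda$.
\end{lemma}

\begin{proof}
Let $n=4^m$, $h=1/n$, $\delta_l=h2^{-l}$, and $f^l=f_{\delta_l}$. Note that $\delta_m=h^{3/2}=8^{-m}$. For $0\le k<n$ and $1\le l\le m$ take independent random variables $\tau_k$, uniform on $[0,1]$, and $\chi_{k,l}\in\{0,1\}$, with mean $4^{-l}$. Define $Y_0=x$,
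\[
Z_k=Y_k+\tau_khf^0(Y_k),\qquad
Y_{k+1}=Y_k+hf^0(Z_k)+h\sum_{l=1}^m4^l\chi_{k,l}\,(f^l-f^{l-1})(Z_k),
\]
and $U(x)=g_{\delta_m}(Y_n)$. For each outcome this is a program with $O(d)$ registers, in which the terms with $\chi_{k,l}=0$ are omitted. Its expected cost is at most
\begin{equation}
\label{eq:cost}
CD\sum_{l=0}^mn4^{-l}\delta_l^{-r}=CDn^{1+r}\sum_{l=0}^m2^{l(r-2)}\le CDm\max\{n^{1+r},n^{3r/2}\}=CDm\,8^{mr^*}.
\end{equation}

Fix $x\in\Lambda$ and write $w=w(x)$, $X=X^x$, and $E_k=Y_k-X_{kh}$. Then
\begin{equation}
\label{eq:split}
E_{k+1}-E_k=h\bigl[f^m(Z_k)-f(X_{(k+\tau_k)h})\bigr]+M_k,
\end{equation}
where
\[
M_k=h\sum_{l=1}^m(4^l\chi_{k,l}-1)(f^l-f^{l-1})(Z_k)+\Bigl[hf(X_{(k+\tau_k)h})-\int_{kh}^{(k+1)h}f(X_t)\,dt\Bigr].
\]
Let $\mathcal F_k$ be generated by the variables with first index less than $k$. Since $Z_k$ does not depend on $\chi_{k,1},\dots,\chi_{k,m}$, we have $\mathbb E[M_k\mid\mathcal F_k]=0$. Let $\sigma$ be the minimum of $n$ and the first $k$ with $\|E_k\|>w$. The constants in the following estimates do not depend on $C_2$.

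Let $k<\sigma$. Then $\|Y_k\|\le Cw$, and \eqref{eq:apriori} gives
\[
\|Z_k-X_{(k+\tau_k)h}\|\le(1+ch)\|E_k\|+Ch^2w^\kappa .
\]
Since $h^2w^\kappa\le\beta w^\kappa\le w$, it follows that $\|Z_k\|\le Cw$. So the first term on the right of \eqref{eq:split} has norm at most $Ch\|E_k\|+Ch^{5/2}w^\kappa$. Moreover, $\|(f^l-f^{l-1})(Z_k)\|\le Ch2^{-l}w^\kappa$, and the bracket in $M_k$ has norm at most $Ch^2w$. The factors $4^l\chi_{k,l}-1$ are independent and centered, and their absolute values and variances are at most $4^l$. Hence, for $k<\sigma$ and with $b=Ch^{3/2}w^\kappa$,
\[
\|M_k\|\le b\qquad\text{and}\qquad\mathbb E\bigl[\|M_k\|^2\mid\mathcal F_k\bigr]\le mhb^2 .
\]

Apply Freedman's inequality to each coordinate of $M_k1_{\{k<\sigma\}}$ and to each $x\in\Lambda$, with $V=mb^2$ and $t=4m\lambda b$. Outside an event of probability at most $2d|\Lambda|e^{-\lambda}=\frac14$, we get $\|M_0+\dots+M_{k-1}\|\le4\sqrt d\,m\lambda b$ for all $x\in\Lambda$ and $k\le\sigma$. Summing \eqref{eq:split} and using the discrete Gronwall inequality then gives
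\[
\max_{k\le\sigma}\|E_k\|\le C\sqrt d\,\lambda mh^{3/2}w^\kappa .
\]
Let $C_2$ be the constant in this estimate. Then $\|E_\sigma\|\le\beta w^\kappa\le w$. This forces $\sigma=n$, and so $|U(x)-u(x)|\le C\beta w^\kappa$ for all $x\in\Lambda$. With probability at least $\frac12$ the cost is at most twice the bound \eqref{eq:cost}. Some outcome therefore has both properties.
\end{proof}

\subsection{Uniform approximation for superlinear weights}

We have no bound on the Lipschitz constants of $f_\delta$ and $g_\delta$. So the accuracy of $U$ on a fine grid does not control $U$ between the grid points. We overcome this by rounding the input.

\begin{theorem}[The rate $r^*$]
\label{thm:upper}
Assume Setting \ref{setting}, let $a$ be rectifying, and let $\kappa>1$. Then for every $\eps\in(0,1]$ some ANN with at most
\[
CD^C\eps^{-r^*}\bigl(1+\ln(1/\eps)\bigr)^C
\]
parameters approximates $u$ on $\R^d$ with error at most $\eps(1+\|x\|^\kappa)$.
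\end{theorem}

\begin{proof}
After changing output biases we may assume $g(0)=0$. Then $|u(x)|\le C_3w(x)$ by \eqref{eq:apriori}. Put
\[
\varrho=(4C_3D/\eps)^{1/(\kappa-1)},\qquad\zeta=\eps/\sqrt d,\qquad J=2d+1 .
\]
Let $N$ be the least power of two with $N\ge2\varrho/\zeta+1$, and let $\Lambda=\{\zeta k-\varrho\mathbf1\colon k\in[N]^d\}$. On $\Lambda$ we have $w\le CD\varrho$, and hence $w^{\kappa-1}\le C_4D^\kappa/\eps$. Let $m\in\N$ be minimal such that the number $\beta$ of Lemma \ref{lem:multilevel} is at most $\eps/(C_4D^\kappa)$. Since $\ln|\Lambda|\le Cd\ln(2D/\eps)$, minimality gives
\begin{equation}
\label{eq:m}
8^m\le CD^C\eps^{-1}\bigl(1+\ln(1/\eps)\bigr)^2 .
\end{equation}
Lemma \ref{lem:multilevel} provides a program $U$ with $|U(x)-u(x)|\le C\eps(1+\|x\|^\kappa)$ for all $x\in\Lambda$.

For $x\in\R^d$, $j\in[J]$, and $1\le i\le d$ let $y_{j,i}=(x_i+\varrho)/\zeta+j/J$. Apply the digit program of Lemma \ref{lem:digits}, with $\gamma=1/J$, to $y_{j,i}$. Let $k_{j,i}$ be the sum of its outputs weighted by the corresponding powers of two, and let $x^{(j)}=\zeta(k_{j,1},\dots,k_{j,d})-\varrho\mathbf1$. Define $V(x)$ as the median of $U(x^{(0)}),\dots,U(x^{(2d)})$, truncated to $[-A,A]$, where $A=C_3(D+\varrho)$.

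Suppose that $\|x\|\le\varrho$. Then $y_{j,i}\in[0,N)$. For each $i$ there is at most one $j$ for which the fractional part of $y_{j,i}$ lies in $(1-1/J,1)$. So for at least $d+1$ indices $j$ we have $k_{j,i}=\lfloor y_{j,i}\rfloor$ for all $i$. For these indices $x^{(j)}\in\Lambda$ and $\|x^{(j)}-x\|\le\eps$, and thus $|U(x^{(j)})-u(x)|\le C\eps(1+\|x\|^\kappa)$. The median satisfies the same bound. The truncation does not increase the error, because $|u(x)|\le A$.

If $\|x\|>\varrho$, then
\[
|V(x)-u(x)|\le2C_3(D+\|x\|)\le4C_3D\|x\|\le\eps\|x\|^\kappa .
\]

The median can be computed with $O(d^2)$ minima and maxima. Thus $V$ is a program with $O(d+\ln N)$ registers and cost at most $CdDm\,8^{mr^*}+Cd^2\ln N$. Apply Lemma \ref{lem:compile} with $\gamma=\eps$, use \eqref{eq:m}, and finally replace $\eps$ by $\eps/C$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BGS} T.~Baker, J.~Gill, and R.~Solovay. Relativizations of the $\mathrm P=?\,\mathrm{NP}$ question. \emph{SIAM J. Comput.} 4 (1975), 431--442.

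\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998), 2159--2173.

\bibitem{BCJW} P.~Beneventano, P.~Cheridito, A.~Jentzen, and P.~von Wurstemberger. High-dimensional approximation spaces of artificial neural networks and applications to partial differential equations. arXiv:2012.04326 (2020).

\bibitem{BGMP} T.~Bochacik, M.~Go\'cwin, P.~M. Morkisz, and P.~Przyby{\l}owicz. Randomized Runge--Kutta method -- stability and convergence under inexact information. arXiv:2006.12131 (2020).

\bibitem{Dahmen} W.~Dahmen. Compositional sparsity, approximation classes, and parametric transport equations. arXiv:2207.06128 (2022).

\bibitem{Daun} T.~Daun. On the randomized solution of initial value problems. \emph{J. Complexity} 27 (2011), 300--311.

\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.

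\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008), 607--617.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995), 131--148.

\bibitem{GKNV} R.~Gribonval, G.~Kutyniok, M.~Nielsen, and F.~Voigtlaender. Approximation spaces of deep neural networks. arXiv:1905.01208 (2019).

\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).

\bibitem{GHJZ} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~Zimmermann. Space-time error estimates for deep neural network approximations for differential equations. \emph{Adv. Comput. Math.} 49 (2023).

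\bibitem{HM} S.~Heinrich and B.~Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24 (2008), 77--88.

\bibitem{HJKN} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, and T.~A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{Partial Differ. Equ. Appl.} 1 (2020).

\bibitem{Jacot} A.~Jacot. Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method. arXiv:2603.24594 (2026).

\bibitem{Kacewicz} B.~Z. Kacewicz. Optimal solution of ordinary differential equations. \emph{J. Complexity} 3 (1987), 451--465.

\bibitem{KW} R.~Kruse and Y.~Wu. Error analysis of randomized Runge--Kutta methods for differential equations with time-irregular coefficients. arXiv:1701.03444 (2017).

\bibitem{LP} F.~Laakmann and P.~Petersen. Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs. arXiv:2001.11441 (2020).

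\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.

\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999), 81--91.

\bibitem{NRS} N.~Nisan, S.~Rudich, and M.~Saks. Products and help bits in decision trees. \emph{SIAM J. Comput.} 28 (1999), 1035--1050.

\bibitem{PJ} A.~Paing and A.~Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026).

\bibitem{Schaeffer} H.~Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384 (2026).

\bibitem{Strassen} V.~Strassen. Polynomials with rational coefficients which are hard to compute. \emph{SIAM J. Comput.} 3 (1974), 128--149.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

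\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. arXiv:1906.09477 (2019).

\end{thebibliography}

\end{document}
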